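\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\EE}{\mathrm{E}}
\allowdisplaybreaks

\begin{document}
\title{A short proof of strong consistency for change-point estimation in the binomial autoregressive model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{14.5truecm}
{\bf Abstract}~~A bounded count time series whose behavior shifts over time can be described by a first-order binomial autoregressive (BAR(1)) model with multiple change-points. Sheng, Liu and Kang showed that the minimum description length (MDL) estimator of the number of change-points, their locations and the segment parameters is strongly consistent. Their proof appeals to a general theory for piecewise stationary processes. This article gives a short, self-contained proof, in which the only probabilistic tools are Markov's inequality, the union bound and the Borel--Cantelli lemma. The proof also sharpens the rates: the locations are estimated with error $O(\log n/n)$ almost surely and $O_p(1/n)$, and the parameters with error $O_p(n^{-1/2})$.
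\\~\\
{\bf Keywords:} BAR(1) model $\cdot$ Change-point $\cdot$ Minimum description length $\cdot$ Strong consistency $\cdot$ Hellinger affinity
\end{minipage}
\end{center}

\section{Introduction}
Counts with a known upper bound arise whenever one records how many of $N$ units are in a given state. They are usually modeled through the binomial thinning operator of \cite{SV1979}: given $X$, the variable $\alpha\circ X$ is a sum of $X$ independent Bernoulli($\alpha$) variables. The basic model of this kind is due to \cite{McKenzie1985}.

\begin{definition}
Let $N\geqslant1$, and let $\bt=(p,\rho)^{\top}$ lie in the open set
\[
U=\Big\{(p,\rho)^{\top}:\ 0<p<1,\ \max\Big\{-\frac{p}{1-p},-\frac{1-p}{p}\Big\}<\rho<1\Big\}.
\]
Put $\beta=p(1-\rho)$ and $\alpha=\beta+\rho$, so that $\alpha,\beta\in(0,1)$. A BAR(1) process with parameter $\bt$ satisfies
\[
X_t=\alpha\circ X_{t-1}+\beta\circ(N-X_{t-1}),
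\]
where the two thinnings use fresh, independent Bernoulli variables at every step.
\end{definition}
Such a process is a Markov chain on $\{0,\dots,N\}$ with transition probabilities
\begin{align}\label{trans}
P_{\bt}(x,y)=\sum_{k=\max\{0,x+y-N\}}^{\min\{x,y\}}\binom{x}{k}\binom{N-x}{y-k}\alpha^{k}(1-\alpha)^{x-k}\beta^{y-k}(1-\beta)^{N-x-y+k}.
\end{align}

Penalized likelihood has long been used to count and locate change-points. \cite{Yao1988} analyzed the Schwarz criterion for normal means, and \cite{Davis2006} introduced the MDL criterion for piecewise autoregressions. \cite{DavisYau2013} developed a consistency theory for MDL in general piecewise stationary models; see also \cite{Davis2016} and, for unbounded counts, \cite{ShengWang2023}. Location errors of order $O_p(1/n)$ were obtained in other settings by \cite{He2010} and \cite{Bardet2012}. More recently, \cite{Banerjee2026} studied consistency in probability of a nonparametric criterion for Markov chains.

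For bounded counts, \cite{SLK2024} introduced the BAR(1) model with multiple change-points. Their main estimation result, Theorem 7, states that the MDL estimator is strongly consistent and gives rates of convergence. They prove it by checking the hypotheses of \cite{DavisYau2013}. The complete argument therefore includes that paper, with its uniform ergodic theorems, its mixing and moment conditions, and the law of the iterated logarithm.

However, the BAR(1) likelihood is exact and all its transition probabilities are positive, and this allows a direct argument. We round the estimator to a finite grid, bound the probability of each grid point by Markov's inequality, and add up. The resulting tail bound contains every assertion of the theorem. No limit theorem for dependent data is needed, and no earlier result on change-points is used.

The ingredients have well-known sources. Bounding the expected square root of a likelihood ratio is the method of \cite{IH1981}, and summing such bounds over a discretized model is the approach to MDL of \cite{BC1991}. \cite{Brinda2018} refined that summation to remove logarithmic factors. Our rounding of the parameters is a deterministic form of the random rounding in \cite{Chatterjee2014}. Reading off change-point locations from a squared-error bound on the fitted signal is a familiar step; \cite{Do2026} is a recent example. Treating nearby segmentations together to improve a union bound appears in \cite{ACDH2005} and \cite{Zheng2019}. Our contribution is to combine these devices into a short proof of almost sure consistency under the unmodified MDL penalty.

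Section 2 describes the model and the estimator and states the results. Section 3 concludes. The proofs are collected in the Appendix.

\section{Estimation for the change-points}
We work with the model of \cite{SLK2024}. Throughout, $[x]$ denotes the integer part of $x$.

\begin{definition}
Fix $0=\lambda_0^0<\lambda_1^0<\cdots<\lambda_{m_0+1}^0=1$ and $\bt_1^0,\dots,\bt_{m_0+1}^0\in U$, and put $\tau_j^0=[n\lambda_j^0]$. A multiple change-points BAR(1) (MCP-BAR(1)) sample is given by
\[
X_{\tau_{j-1}^0+t}=X_{t,j},\qquad 1\leqslant t\leqslant\tau_j^0-\tau_{j-1}^0,\quad 1\leqslant j\leqslant m_0+1,
\]
where $\{X_{t,j}\}_{t\geqslant0}$ is a BAR(1) process with parameter $\bt_j^0$ whose thinnings are independent of the earlier observations. An initial value $X_0\in\{0,\dots,N\}$ is also available.
\end{definition}
Write $\bt^0(t)=\bt_j^0$ for $\tau_{j-1}^0<t\leqslant\tau_j^0$. The only property of the model that we use is
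\begin{align}\label{markov}
\PP(X_t=y\mid X_0,\dots,X_{t-1})=P_{\bt^0(t)}(X_{t-1},y),\qquad t\notin\{\tau_0^0+1,\dots,\tau_{m_0}^0+1\}.
\end{align}
Thus a segment may start afresh from its stationary law, or it may continue from the last observation. The samples for different $n$ may be placed on one probability space in any manner.

\subsection{Minimum description length criterion}
{\bf Notations:}
\begin{itemize}
\setlength{\itemsep}{0pt}
\item A candidate model has $m$ change-points at the fractions $\bl=(\lambda_1,\dots,\lambda_m)$, and segment parameters $\bt=(\bt_1,\dots,\bt_{m+1})$. The true values are $(m_0,\bl^0,\bt^0)$.
\item We set $\lambda_0=0$, $\lambda_{m+1}=1$, $\tau_j=[n\lambda_j]$ and $n_j=\tau_j-\tau_{j-1}$.
\item The conditional log-likelihood of the $t$th observation is $\ell_t(\bt_j)=\log P_{\bt_j}(X_{t-1},X_t)$.
\end{itemize}

\begin{assumption}\label{a1}
For a fixed $\epsilon_\lambda>0$, the locations are sought in
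\[
A_{\epsilon_\lambda}^m=\{\bl:\ \lambda_j-\lambda_{j-1}\geqslant\epsilon_\lambda,\ j=1,\dots,m+1\},\qquad m\leqslant M_0=[1/\epsilon_\lambda]+1,
\]
and $\bl^0\in A_{\epsilon_\lambda}^{m_0}$.
\end{assumption}
\begin{assumption}\label{a2}
For a fixed $\delta>0$, the true and candidate segment parameters belong to the compact set
\[
\Theta=\Big\{(p,\rho)^{\top}:\ \delta\leqslant p\leqslant1-\delta,\ \max\Big\{-\frac{p}{1-p},-\frac{1-p}{p}\Big\}+\delta\leqslant\rho\leqslant1-\delta\Big\}\subset U.
\]
\end{assumption}
\begin{assumption}\label{a3}
For some $\epsilon_\theta>0$, we have $\|\bt_{j+1}^0-\bt_j^0\|>\epsilon_\theta$ for $j=1,\dots,m_0$.
\end{assumption}
These are the assumptions of \cite{SLK2024}, except that the true parameters need not be interior points of $\Theta$. The criterion is
\[
\textbf{MDL}(m,\bl,\bt)=\log m+(m+1)\log n+\sum_{j=1}^{m+1}\log n_j-\sum_{j=1}^{m+1}\ \sum_{t=\tau_{j-1}+1}^{\tau_j}\ell_t(\bt_j),
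\]
where $\log m$ is read as $0$ if $m=0$. The estimator is any measurable choice of
\begin{align}\label{est}
(\hat m_n,\hat{\bl}_n,\hat{\bt}_n)\in\mathop{\arg\min}_{m\leqslant M_0,\ \bl\in A_{\epsilon_\lambda}^m,\ \bt\in\Theta^{m+1}}\textbf{MDL}(m,\bl,\bt).
\end{align}
Its components are written $\hat\lambda_j$ and $\hat{\bt}_j$, and $\hat\tau_j=[n\hat\lambda_j]$. Note that $\hat{\bt}_j$ is the conditional maximum likelihood estimator on the $j$th estimated segment.

\subsection{Strong consistency and rates of convergence}
Part (i) of the next theorem is Theorem 7 of \cite{SLK2024}, and part (ii) strengthens it.

\begin{theorem}\label{strong}
{\rm\bf(Strong Consistency)} Under Assumptions \ref{a1}--\ref{a3}, the estimator (\ref{est}) has the following properties.

{\rm(i)} Almost surely, $\hat m_n\to m_0$, $\hat{\bl}_n\to\bl^0$ and $\hat{\bt}_n\to\bt^0$. For every $j$,
\[
|\hat\lambda_j-\lambda_j^0|=o(n^{-1/2})\ \ \mathrm{a.s.},\qquad
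\hat{\bt}_j-\bt_j^0=O_p\Big(\sqrt{\frac{\log\log n}{n}}\Big).
\]

{\rm(ii)} For every $j$,
\begin{align*}
|\hat\lambda_j-\lambda_j^0|&=O(\log n/n)\ \ \mathrm{a.s.},&\|\hat{\bt}_j-\bt_j^0\|&=O\big(\sqrt{\log n/n}\big)\ \ \mathrm{a.s.},\\
|\hat\lambda_j-\lambda_j^0|&=O_p(1/n),&\|\hat{\bt}_j-\bt_j^0\|&=O_p(n^{-1/2}).
\end{align*}
\end{theorem}

All of these statements follow from one inequality. Define
\[
D_n=\max_j|\hat\tau_j-\tau_j^0|+n\max_j\|\hat{\bt}_j-\bt_j^0\|^2\quad\text{if }\hat m_n=m_0,
\]
and $D_n=+\infty$ if $\hat m_n\neq m_0$.

\begin{theorem}\label{tail}
Under Assumptions \ref{a1}--\ref{a3}, there are constants $c,C>0$ such that, for all sufficiently large $n$ and all $u>0$,
\[
\PP(D_n>u)\leqslant Ce^{-cu}+Cn^{-5/4}.
\]
\end{theorem}

\begin{remark}
The proof uses only that the estimator lies in the search range of (\ref{est}) and that its MDL value is at most that of the true model. So both theorems remain valid if the separation in Assumption \ref{a3} is also imposed on the candidates, or if the parameters are then refitted on each estimated segment.
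\end{remark}

\begin{remark}
The almost sure statement needs one idea beyond the union bound. An extra change-point costs about $2\log n$ and has about $n$ possible positions. This suggests an overfitting probability of at most $n\cdot n^{-2}$, up to logarithms, which is not summable. But a superfluous change-point separates two almost equal parameters, so it can be moved by $n^{1/3}$ at negligible cost. Only $n^{2/3}$ positions need to be counted, and $n^{2/3}\cdot n^{-2}$ is summable.
\end{remark}

\section{Conclusion}
We have proved strong consistency of the MDL estimator in the MCP-BAR(1) model, with improved rates, from two moment bounds on a likelihood ratio and a count of grid points. The argument relies on a correctly specified likelihood, on positive transition probabilities and on the size of the MDL penalty. It does not replace the theory of \cite{DavisYau2013} for more general models. As in the theorem of \cite{SLK2024}, the minimal spacing $\epsilon_\lambda$ does not depend on $n$.

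\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Below, $n$ is large, and $c,C$ are positive constants that depend only on $N,\delta,\epsilon_\lambda,\epsilon_\theta$ and may change from line to line. Put $a=\epsilon_\lambda/2$ and $d=2M_0+1$.

Fix a compact set $K\subset U$ that contains $\Theta$ in its interior. By (\ref{trans}), each $P_{\bt}(x,y)$ is a polynomial in $\bt$ that is positive on $U$. Hence on $K$ it is bounded below by some $\kappa>0$, and its logarithm is Lipschitz with bounded second derivatives.

A \emph{configuration} $\gamma$ consists of $m\leqslant M_0$, integers $0=\tau_0<\tau_1<\cdots<\tau_{m+1}=n$, and parameters $\bt_1,\dots,\bt_{m+1}\in K$. Write $\bt_\gamma(t)=\bt_i$ for $\tau_{i-1}<t\leqslant\tau_i$, and set
\[
\Lambda(\gamma)=\sum_{t=1}^n\big\{\ell_t(\bt_\gamma(t))-\ell_t(\bt^0(t))\big\},\qquad
R(\gamma)=\sum_{t=1}^n\|\bt_\gamma(t)-\bt^0(t)\|^2.
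\]
Call $\gamma$ \emph{spaced} if all its segments have length at least $an$. By Assumption \ref{a1}, the true configuration and the estimated configuration $\hat\gamma$ are spaced. Let $\mathcal G$ be the set of spaced configurations whose parameters all lie in the lattice $n^{-1/2}\mathbb Z^2$. There are at most $n$ choices for each change-point and $Cn$ for each parameter, so $|\mathcal G|\leqslant Cn^d$.

\medskip\noindent
{\bf Proof of Theorem \ref{strong}.}
Take $u=(2/c)\log n$ in Theorem \ref{tail}. The bound is summable in $n$, so the Borel--Cantelli lemma gives $D_n\leqslant(2/c)\log n$ for all large $n$, almost surely. In particular, $\hat m_n=m_0$ eventually. Taking $u$ fixed and large gives $D_n=O_p(1)$. When $\hat m_n=m_0$, we have $|\hat\lambda_j-\lambda_j^0|\leqslant(D_n+1)/n$ and $\|\hat{\bt}_j-\bt_j^0\|^2\leqslant D_n/n$. This proves (ii), and (i) follows. \hfill$\square$

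\medskip\noindent
{\bf Proof of Theorem \ref{tail}.}
We use two lemmas, which are stated and proved afterwards. Lemma \ref{moment} gives, for each fixed configuration,
\begin{align}\label{mom}
\EE\,e^{\Lambda(\gamma)}\leqslant C,\qquad \EE\,e^{\Lambda(\gamma)/2}\leqslant Ce^{-c_0R(\gamma)},
\end{align}
with a constant $c_0>0$. Lemma \ref{shape} is deterministic and describes the spaced configurations with small $R$.

\smallskip\noindent
{\bf Step 1. Rounding the parameters.}
For a spaced configuration, the penalty in $\textbf{MDL}$ is $2(m+1)\log n+O(1)$. Comparing the estimator with the true model therefore gives
\[
\Lambda(\hat\gamma)\geqslant2(\hat m_n-m_0)\log n-C.
\]
Let $f_j$ be the log-likelihood of the $j$th estimated segment; its Hessian has norm at most $Cn$ on $K$. The point $\hat{\bt}_j$ lies in a square of the lattice $n^{-1/2}\mathbb Z^2$, and this square is contained in $K$. Since $\hat{\bt}_j$ is a convex combination of the four corners, some corner $\tilde{\bt}_j$ satisfies $\nabla f_j(\hat{\bt}_j)^{\top}(\tilde{\bt}_j-\hat{\bt}_j)\geqslant0$; take the first such corner in a fixed order. As $\|\tilde{\bt}_j-\hat{\bt}_j\|^2\leqslant2/n$, Taylor's formula gives $f_j(\tilde{\bt}_j)\geqslant f_j(\hat{\bt}_j)-C$.

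Replacing each $\hat{\bt}_j$ by $\tilde{\bt}_j$, and keeping the change-points, yields $\tilde\gamma\in\mathcal G$ with
\begin{align}\label{basic}
\Lambda(\tilde\gamma)\geqslant2(\hat m_n-m_0)\log n-C.
\end{align}
For a fixed $\gamma\in\mathcal G$ with $m$ change-points, Markov's inequality and the second bound in (\ref{mom}) now give
\begin{align}\label{point}
\PP(\tilde\gamma=\gamma)\leqslant\PP\big(\Lambda(\gamma)\geqslant2(m-m_0)\log n-C\big)\leqslant Cn^{m_0-m}e^{-c_0R(\gamma)}.
\end{align}

\smallskip\noindent
{\bf Step 2. No change-point is missed.}
Let $r_n=[c_0^{-1}(d+m_0+2)\log n]+1$. Summing (\ref{point}) over the $\gamma\in\mathcal G$ with $R(\gamma)>r_n$, we obtain
\[
\PP\big(R(\tilde\gamma)>r_n\big)\leqslant Cn^{d+m_0}e^{-c_0r_n}\leqslant Cn^{-2}.
\]
If $R(\tilde\gamma)\leqslant r_n$, then $\hat m_n\geqslant m_0$ by Lemma \ref{shape}.

\smallskip\noindent
{\bf Step 3. No change-point is added.}
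Fix $1\leqslant k\leqslant M_0-m_0$, and put $h=[n^{1/3}]$. Consider any $\gamma\in\mathcal G$ with $m_0+k$ change-points and $R(\gamma)\leqslant r_n$. Lemma \ref{shape} matches $m_0$ of its change-points with the true ones. At each of the other $k$, the two adjacent parameters are close to the same true parameter, so they differ by at most $C\sqrt{r_n/n}$.

Move each of these $k$ change-points down to the nearest multiple of $h$, and call the result $\gamma^*$. The order of the change-points is preserved because $h<an$. The path $\bt_\gamma(t)$ changes at no more than $kh$ times $t$, each time by at most $C\sqrt{r_n/n}$. Since $\ell_t$ is Lipschitz,
\[
|\Lambda(\gamma^*)-\Lambda(\gamma)|\leqslant Ch\sqrt{r_n/n}\leqslant1.
\]
The configurations $\gamma^*$ obtained in this way form a nonrandom set $\mathcal G_k^*$. By the count in Lemma \ref{shape}, it has at most $Cr_n^d(n/h)^k$ elements. If $\hat m_n=m_0+k$ and $R(\tilde\gamma)\leqslant r_n$, then (\ref{basic}) shows that some element of $\mathcal G_k^*$ has $\Lambda\geqslant2k\log n-C$. By the union bound, Markov's inequality and the first bound in (\ref{mom}),
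\[
\PP\big(\hat m_n=m_0+k,\ R(\tilde\gamma)\leqslant r_n\big)\leqslant Cr_n^d(n/h)^kn^{-2k}\leqslant Cr_n^dn^{-4k/3}\leqslant Cn^{-5/4}.
\]

\smallskip\noindent
{\bf Step 4. The rates.}
By Lemma \ref{shape}, for $1\leqslant s\leqslant r_n$, at most $Cs^d$ elements of $\mathcal G$ have $m=m_0$ and $R\leqslant s$. Group them according to $s-1<R\leqslant s$ and apply (\ref{point}). For every integer $r\geqslant1$, this gives
\[
\PP\big(\hat m_n=m_0,\ r<R(\tilde\gamma)\leqslant r_n\big)\leqslant C\sum_{s>r}s^de^{-c_0(s-1)}\leqslant Ce^{-c_0r/2}.
\]
Together with Steps 2 and 3, this shows that $\hat m_n=m_0$ and $R(\tilde\gamma)\leqslant\min\{r,r_n\}$, except on an event of probability at most $Ce^{-c_0r/2}+Cn^{-5/4}$. Off this event, Lemma \ref{shape} applies to $\tilde\gamma$, necessarily with $i_j=j$. Since $\|\tilde{\bt}_j-\hat{\bt}_j\|^2\leqslant2/n$, it yields $D_n\leqslant C_1r$ for a constant $C_1$. For $u\geqslant C_1$, take $r=[u/C_1]$. For $u<C_1$, the theorem holds after enlarging $C$. \hfill$\square$

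\begin{lemma}\label{moment}
There are constants $c_0,C>0$ such that (\ref{mom}) holds for every nonrandom configuration $\gamma$.
\end{lemma}
{\bf Proof of Lemma \ref{moment}.}
Let the row vector $v_0$ be the law of $X_0$. At each of the $m_0+1$ times excluded in (\ref{markov}), the conditional probability of any value is at most $1\leqslant\kappa^{-1}P_{\bt^0(t)}(x_{t-1},x_t)$. Hence
\begin{align}\label{law}
\PP(X_0=x_0,\dots,X_n=x_n)\leqslant Cv_0(x_0)\prod_{t=1}^nP_{\bt^0(t)}(x_{t-1},x_t).
\end{align}
Multiply by $e^{\Lambda(\gamma)}$ and sum over all paths. This replaces each $P_{\bt^0(t)}$ by the stochastic matrix $P_{\bt_\gamma(t)}$, so $\EE\,e^{\Lambda(\gamma)}\leqslant C$.

Multiplying (\ref{law}) by $e^{\Lambda(\gamma)/2}$ instead gives $\EE\,e^{\Lambda(\gamma)/2}\leqslant Cs_n$, where
\[
A_t(x,y)=\sqrt{P_{\bt_\gamma(t)}(x,y)P_{\bt^0(t)}(x,y)},\qquad v_t=v_0A_1\cdots A_t,\qquad s_t=\sum_xv_t(x).
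\]
The amount by which row $x$ of $A_t$ falls short of total mass one is
\begin{align*}
b_t(x):=1-\sum_yA_t(x,y)&=\frac12\sum_y\Big(\sqrt{P_{\bt_\gamma(t)}(x,y)}-\sqrt{P_{\bt^0(t)}(x,y)}\Big)^2\\
&\geqslant\frac18\sum_y\big(P_{\bt_\gamma(t)}(x,y)-P_{\bt^0(t)}(x,y)\big)^2.
\end{align*}
Rows $0$ and $N$ of $P_{\bt}$ have means $N\beta$ and $N\alpha$. Moreover $\rho=\alpha-\beta$ and $p=\beta/(1-\rho)$, where $1-\rho$ is bounded away from zero on $K$. So $\bt\in K$ is a Lipschitz function of the matrix $P_{\bt}$, and
\[
\sum_xb_t(x)\geqslant c\,\|\bt_\gamma(t)-\bt^0(t)\|^2.
\]
Since $b_t\geqslant0$, the sequence $s_t$ is nonincreasing, with $s_0=1$. Every entry of $A_{t-1}$ is at least $\kappa$, so $v_{t-1}(x)\geqslant\kappa s_{t-2}\geqslant\kappa s_{t-1}$ for $t\geqslant2$. Consequently, with $c_0=\kappa c$,
\[
s_t=s_{t-1}-\sum_xv_{t-1}(x)b_t(x)\leqslant s_{t-1}\exp\big\{-c_0\|\bt_\gamma(t)-\bt^0(t)\|^2\big\},\qquad t\geqslant2.
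\]
Iterate this inequality. The term $t=1$ of $R(\gamma)$ is bounded, so $s_n\leqslant Ce^{-c_0R(\gamma)}$. \hfill$\square$

\begin{lemma}\label{shape}
Let $1\leqslant r\leqslant\sqrt n$, and let $\gamma$ be a spaced configuration with $R(\gamma)\leqslant r$. Then $m\geqslant m_0$, and there are indices $0=i_0<i_1<\cdots<i_{m_0+1}=m+1$ such that, for every $j$,
\[
|\tau_{i_j}-\tau_j^0|\leqslant Cr,\qquad\|\bt_i-\bt_j^0\|^2\leqslant Cr/n\quad(i_{j-1}<i\leqslant i_j).
\]
Among such $\gamma$ in $\mathcal G$, there are at most $Cr^d$ possibilities for $m$, the indices $i_j$, the matched change-points $\tau_{i_j}$ and the parameters $\bt_i$, taken together.
\end{lemma}
{\bf Proof of Lemma \ref{shape}.}
Put $w=[2r/\epsilon_\theta^2]+1$. Then $w\leqslant Cr$, and $4w\leqslant an$ for large $n$. Let $1\leqslant j\leqslant m_0$, and suppose that no change-point of $\gamma$ is within distance $w$ of $\tau_j^0$. Then $\bt_\gamma(t)$ equals a constant $\bm{\vartheta}$ for $\tau_j^0-w<t\leqslant\tau_j^0+w$, and Assumption \ref{a3} gives
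\[
R(\gamma)\geqslant w\big(\|\bm{\vartheta}-\bt_j^0\|^2+\|\bm{\vartheta}-\bt_{j+1}^0\|^2\big)\geqslant w\epsilon_\theta^2/2>r,
\]
a contradiction. So we may choose $i_j$ with $|\tau_{i_j}-\tau_j^0|\leqslant w$. The true segments have length at least $an>2w$, so these indices are strictly increasing, and $m\geqslant m_0$.

If $i_{j-1}<i\leqslant i_j$, the $i$th segment of $\gamma$ lies in $(\tau_{j-1}^0-w,\tau_j^0+w]$. At least $an-2w\geqslant an/2$ of its points therefore belong to the $j$th true segment. Hence $(an/2)\|\bt_i-\bt_j^0\|^2\leqslant R(\gamma)\leqslant r$.

Finally, the number of choices for $m$ and the indices is bounded. Each of the $m_0$ matched change-points has at most $Cr$ possible values. So does each of the $m+1$ parameters, because a disc of radius $C\sqrt{r/n}$ contains $O(r)$ points of $n^{-1/2}\mathbb Z^2$. Since $m_0+m+1\leqslant d$, the count follows. \hfill$\square$

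\end{document}
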